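\documentclass[12pt]{article}
\usepackage{amssymb}

\def\Tm{\mbox{\it Tm}}
\def\Fm{\mbox{\it Fm}}
\def\Expr{\mbox{\it Expr}}
\def\md{\;\mbox{\it mod}\;}
\def\Jref{{\sf J}_{\mbox{\scriptsize\it ref}}}
\def\Jord{{\sf J}_{\preceq}}
\def\jj{\!:\!}
\def\eps{\varepsilon}
\def\val#1{[\![#1]\!]}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\it Proof. }}
\def\qed{\hfill$\lhd$\par\medskip}

\title{On proof length and finite axiomatizability in the logic of sharp injective
justification models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V.~Krupski axiomatized the sharp injective basic justification models by a calculus
$\Jref$ with an infinite family of Unification axioms. We construct valid formulas $D_n$
of size $O(n)$ whose derivations in $\Jref$ require $2^n$ Unification axioms, even if all
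admissible schematic rules with fewer than $n$ propositional variables are added. If the
substitution rule is added too, $2^n/(3n)$ axioms are still required. Consequently, the
logic has no finite Hilbert calculus of schemes and rules without side conditions, either
in the language of $\Jref$ or in the usual justification language. On the other hand,
every theorem of size $m$ has a derivation of size $2^{O(m)}$, and one additional binary
connective gives a finitely axiomatized conservative extension.
\end{abstract}

\section{Introduction}
In a basic justification model a term denotes a set of formulas, and $t\jj F$ says that
$F$ belongs to the set denoted by $t$. Artemov's analysis of Russell's Prime Minister
example \cite{Art} uses a model with two further properties. It is {\em injective}: no
term justifies two formulas. It is also {\em sharp}: $s\cdot t$ justifies just what one
step of Modus ponens yields from the formulas justified by $s$ and $t$. Artemov asked for
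an axiomatization of such models.

Krupski \cite{Kru} gave one. His calculus $\Jref$ uses {\em references} $v_t$, read ``the
formula justified by $t$''. All its postulates are ordinary schemes except for the
Unification axioms, which are selected by running a unification algorithm. Axioms of this
kind go back to the single-conclusion logics of proofs \cite{ArtStr,KruAPAL}. Sharp
models that need not be injective were axiomatized later \cite{KruExact}.

Can the Unification axioms be replaced by finitely many schemes and rules? How many of
them does a proof need? In both questions one should allow {\em admissible} rules, which
preserve validity but need not preserve truth in a model. We answer the two questions by
one lower bound. There are valid formulas $D_n$ of size $O(n)$ that require exactly $2^n$
Unification axioms, and admissible schematic rules with fewer than $n$ propositional
variables do not save a single one. With the substitution rule the bound is $2^n/(3n)$
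(Theorem~\ref{MAIN}). It follows that Artemov's problem has no solution by finitely many
schemes and rules without side conditions, with or without references
(Corollary~\ref{NFA}). Section~\ref{UPPER} shows that the growth rate is optimal up to the
constant in the exponent, and that the restriction on the language is necessary.

Exponential lower bounds on the number of lines in modal and intuitionistic calculi are
due to Hrube\v{s} \cite{Hru}. They rest on monotone circuit complexity, and the hard
formulas become easy when the substitution rule is added \cite{JerSF}. For many of these
logics, admissible rules can be eliminated at polynomial cost \cite{MinKoj,JerExt}.
Logics that have no finite calculus even with admissible rules are known from the theory
of finite matrices \cite{Woj,Pal}. We know of no earlier published result of either kind
for the logics with Unification axioms.

Our counting scheme is the one used for ``diamond'' formulas in satisfiability modulo
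theories \cite{BDM,HHK}: find many spurious truth assignments, no two of which are
excluded by the same axiom. There the axioms may use only the atoms of the input formula.
Here they may contain any formulas, so we define the assignments on the whole language by
means of cyclic expressions, as in unification without the occurs check \cite{Col}. The
main step is to show that admissible rules cannot exclude these assignments. It uses
sharpness to build terms that justify only formulas of a prescribed shape, an idea
related to Hindley's converse principal type theorem \cite{Hin}.

\section{Preliminaries}
\subsection{Models and the calculus $\Jref$ (cf. \cite{Kru})}
Let $P$ and $J$ be countably infinite sets of propositional and justification variables.
The language $L^v(P,J)$ is given by
$$
\Tm ::= J\mid \Tm\cdot\Tm,\qquad
\Fm ::= \bot\mid P\mid \Fm\to\Fm\mid \Tm\jj\Fm\mid v_{\Tm}.
$$
Its part without references $v_t$ is $L(P,J)$. Other Boolean connectives are
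abbreviations. The {\em size} $|e|$ of an expression $e\in\Expr=\Tm\cup\Fm$ is the number
of its symbols, subscripts of references included; a variable counts as one symbol.

We regard $\Expr$ as the absolutely free two-sorted algebra of signature
$\Omega=\{\bot,\to,:,\cdot\}$ generated by the {\em atoms}, that is, by the variables and
the references. Homomorphisms are written on the right. A homomorphism $\varphi$ defined
on $\Expr$ is {\em comprehensive} if $s\varphi=t\varphi$ implies
$v_s\varphi=v_t\varphi$.

In this paper a {\em model} $M$ is a sharp injective basic justification model. It has
its own countable language $L(P^0,J^0)$, and assigns truth values to formulas and a set
$t^*$ of at most one formula to each term $t$. The connectives are classical, $t\jj F$ is
true iff $F\in t^*$, and
$$
(s\cdot t)^*=\{G\mid (F\to G)\in s^*\mbox{ for some }F\in t^*\}.
$$
Any such assignment on $P^0\cup J^0$ extends to a unique model. If $t^*=\{F\}$, we call
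$F$ the {\em value} of $t$. If a term has a value, then so do its subterms.

An {\em interpretation} in $M$ is a comprehensive homomorphism $\sigma$ from $\Expr$ to
the language of $M$ such that $v_t\sigma$ is the value of $t\sigma$ whenever the latter
has one. A formula $F$ is {\em true under} $\sigma$ if $F\sigma$ is true in $M$. It is
{\em valid} if it is true under all interpretations in all models.

Let $\Gamma=\{t_1\jj F_1,\ldots,t_m\jj F_m\}$. A {\em solution} of $\Gamma$ is a
comprehensive homomorphism $\varphi$ such that $t_k\varphi=t_l\varphi$ implies
$F_k\varphi=F_l\varphi$. A {\em unifier} is an idempotent solution
$\theta\colon\Expr\to\Expr$. We write $a=b\md\Gamma$ if $a\theta=b\theta$ for all
unifiers $\theta$ of $\Gamma$. The calculus $\Jref$ has the rule Modus ponens and the
following axioms:
\begin{description}
\item[(A0)] a complete set of classical propositional schemes,
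\item[(A1)] $s\jj(F\to G)\to(t\jj F\to(s\cdot t)\jj G)$,
\item[(A2)] $\bigwedge\Gamma\to(F\leftrightarrow G)$, \ where $F=G\md\Gamma$,
\hfill (Unification)
\item[(A3)] $t\jj F\to t\jj v_t$,
\item[(A4)] $(s\cdot t)\jj v_{s\cdot t}\to s\jj(v_t\to v_{s\cdot t})\wedge t\jj v_t$.
\end{description}

\begin{theo}[Krupski \cite{Kru}]
A formula is derivable in $\Jref$ iff it is valid.
\end{theo}

The next lemma is implicit in the soundness proof of \cite{Kru}.

\begin{lem}\label{FREE}
If $F=G\md\Gamma$ and $\varphi$ is a solution of $\Gamma$ in a countable absolutely free
$\Omega$-algebra, then $F\varphi=G\varphi$.
\end{lem}
\proof Let $V$ be the set of variables in $\Gamma,F,G$, subscripts included. Identify the
free generators with variables outside $V$. Let $\theta$ agree with $\varphi$ on $V$ and
fix the other variables. Put $v_t\theta=v_s\varphi$ if $t\theta=s\theta$ for some $v_s$
occurring in $\Gamma,F,G$, and $v_t\theta=\bot$ if there is no such $s$. This is well
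defined because $\varphi$ is comprehensive. Then $\theta$ is comprehensive and
idempotent, and agrees with $\varphi$ on $\Gamma,F,G$. So it is a unifier, and
$F\varphi=F\theta=G\theta=G\varphi$. \qed

\subsection{Schematic rules}
An {\em instantiation} is a homomorphism $\tau\colon\Expr\to\Expr$ with
$v_t\tau=v_{t\tau}$ for all $t$. It is determined by its values on $P\cup J$. If $\sigma$
is an interpretation, then so is $\tau\sigma$. Hence instantiations preserve validity.

A {\em schematic rule} is a figure $\rho=F_1,\ldots,F_m\,/\,F$. It allows one to infer
$F\tau$ from $F_1\tau,\ldots,F_m\tau$ for every instantiation $\tau$. Axiom schemes are
the case $m=0$. The rule is {\em admissible} if $F\tau$ is valid whenever all $F_k\tau$
are valid. The {\em substitution rule}, which is not schematic, infers $F\tau$ from $F$.
Derivations are sequences of formulas, so a line may be used many times.

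These notions also apply to $L(P,J)$. In that case rules, derivations and the values of
instantiations on variables contain no references, and admissibility is tested only on
such instantiations.

\section{The hard formulas}
Fix $n\ge2$ and distinct variables $p_i,q_i\in P$, $x_i\in J$ for $0\le i<n$. The index
$i+1$ is taken modulo $n$. Put
$$
L_i^0(A)=q_i\to((q_i\to A)\to q_i),\qquad L_i^1(A)=q_i\to((A\to q_i)\to q_i).
$$
Both are tautologies, whatever $A$ is. Let
$$
D_n=\neg\bigwedge_{i<n}\Big(x_i\jj p_i\wedge
\big(x_i\jj L_i^0(p_{i+1})\vee x_i\jj L_i^1(p_{i+1})\big)\Big).
$$
This formula has size $O(n)$ and contains no references.

For $\eps\in\{0,1\}^n$ let $\Gamma_\eps$ consist of the formulas $x_i\jj p_i$ and
$x_i\jj L_i^{\eps_i}(p_{i+1})$, $i<n$. A unifier $\theta$ of $\Gamma_\eps$ would satisfy
$|p_i\theta|>|p_{i+1}\theta|$ for all $i$, which is impossible. So
$\bigwedge\Gamma_\eps\to(\bot\leftrightarrow\neg\bot)$ is a Unification axiom, and $D_n$
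follows from these $2^n$ axioms by propositional logic.

\begin{theo}\label{MAIN}
In either of the languages $L^v(P,J)$ and $L(P,J)$, extend $\Jref$ by all admissible
schematic rules with fewer than $n$ propositional variables.
\begin{enumerate}
\item Every derivation of $D_n$ uses at least $2^n$ different Unification axioms.
\item If the substitution rule is added too, every derivation of $D_n$ uses at least
$2^n/(3n)$ different Unification axioms.
\end{enumerate}
\end{theo}

The added rules may have any size and any number of justification variables and
references. The proof occupies the next two sections.

\section{Cyclic evaluations}
Fix $\eps\in\{0,1\}^n$ and write $L_i=L_i^{\eps_i}(p_{i+1})$. We define an
$\Omega$-algebra $\mathfrak A_\eps$ in which $p_i$ equals $L_i$. Its terms are the terms
over $x_0,\ldots,x_{n-1}$. Its formulas are the reference-free formulas over the
variables $p_i,q_i,x_i$ that have none of $L_0,\ldots,L_{n-1}$ as a subformula. All
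proper subformulas of the $L_i$ are among them. The operations are the syntactic ones,
except that an implication whose result would be $L_i$ returns $p_i$. The operations are
injective and have pairwise disjoint ranges.

Let $\kappa$ be the instantiation that fixes all $p_i,q_i,x_i$, sends the other
propositional variables to $\bot$, and sends the other justification variables to $x_0$.
Define a comprehensive homomorphism $\val{\cdot}=\val{\cdot}_\eps$ from $\Expr$ to
$\mathfrak A_\eps$ by
$$
\val z=z\kappa\quad(z\in P\cup J),\qquad
\val{v_t}=\left\{\begin{array}{ll}
p_i,&\mbox{if }t\kappa=x_i,\\ \bot,&\mbox{if }t\kappa\mbox{ is compound.}
\end{array}\right.
$$
Note that $\val{e\kappa}=\val e$ for all $e$.

\begin{defin}\rm
Consider the Boolean valuation in which all propositional variables and the assertions
$x_i\jj p_i$ are true, and all other justification assertions are false. A formula $F$ is
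{\em $\eps$-true} if $\val F$ is true in this valuation, and {\em $\eps$-false}
otherwise.
\end{defin}

Since $p_i$ and $L_i$ are both true in the valuation, $\eps$-truth respects the Boolean
connectives. An assertion $t\jj F$ is $\eps$-true iff $t\kappa=x_i$ and $\val F=p_i$ for
some $i$.

\begin{lem}\label{BASIC}
\begin{enumerate}
\item $\val F=p_i$ iff $F$ is $p_i$, or $v_t$ with $t\kappa=x_i$, or $L_i^{\eps_i}(G)$
with $\val G=p_{i+1}$.
\item All axioms {\rm (A0), (A1), (A3), (A4)} are $\eps$-true, and $D_n$ is $\eps$-false.
\end{enumerate}
\end{lem}
\proof 1. Atoms are sent to variables or to $\bot$, and the only formula sent to $q_i$ is
$q_i$. For compound $F$ it remains to apply unique decomposition in $\mathfrak A_\eps$
three times.

2. If $s\jj(F\to G)$ is $\eps$-true, then $\val F$ is some $q_i$, so $t\jj F$ is
$\eps$-false. This gives (A1). Axiom (A3) holds by the choice of $\val{v_t}$, and the
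antecedent of (A4) is $\eps$-false. Finally, all members of $\Gamma_\eps$ are
$\eps$-true. \qed

\begin{lem}\label{COUNT}
Let $U$ be a Unification axiom.
\begin{enumerate}
\item There is at most one $\eps$ for which $U$ is $\eps$-false.
\item There are at most $3n$ vectors $\eps$ for which some instance $U\tau$ is
$\eps$-false.
\end{enumerate}
\end{lem}
\proof Let $U$ be $\bigwedge\Gamma\to(F\leftrightarrow G)$ with $F=G\md\Gamma$.

1. Suppose that $U$ is $\eps$-false and $\delta$-false, where $\eps\ne\delta$. Put
$H_i=p_i$ if $\eps_i\ne\delta_i$, and $H_i=L_i^{\eps_i}(H_{i+1})$ otherwise. The
recursion terminates because $\eps\neq\delta$. Define a homomorphism $\theta$ by
$p_i\theta=H_i$ and $z\theta=z\kappa$ for the other variables, $v_t\theta=H_i$ if
$t\kappa=x_i$, and $v_t\theta=\bot$ if $t\kappa$ is compound. It is comprehensive and
idempotent, and $\val{e\theta}_\eps=\val e_\eps$ for all $e$.

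We claim that $\val B_\eps=\val B_\delta=p_i$ implies $B\theta=H_i$. For atoms this is
the definition. For compound $B$, Lemma~\ref{BASIC} gives
$$
B=L_i^{\eps_i}(C)=L_i^{\delta_i}(C'),\qquad \val C_\eps=\val{C'}_\delta=p_{i+1}.
$$
If $\eps_i\ne\delta_i$, then $C=q_i$, which is impossible. So $\eps_i=\delta_i$ and
$C=C'$, and induction applies.

All members of $\Gamma$ are both $\eps$-true and $\delta$-true. By the claim, $\theta$
sends each of them to some $x_i\jj H_i$, so it is a unifier of $\Gamma$. Hence
$F\theta=G\theta$ and $\val F_\eps=\val G_\eps$. Then $U$ is $\eps$-true, a
contradiction.

2. A {\em descending chain} in an algebra is a sequence in which each element is the
result of an operation having the next element as its left or right argument. In
$\mathfrak A_\eps$ the size drops at every step of a chain, except at steps from some
$p_i$. So an infinite chain meets some $p_i$. As $q_i$ has no decomposition, the chain
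then goes to $p_{i+1}$ in three steps, with directions RLR if $\eps_i=0$ and RLL if
$\eps_i=1$. Its directions therefore eventually repeat a word $\pi_\eps$ of length $3n$,
the concatenation of these blocks for $i=0,\ldots,n-1$. This word determines $\eps$.

Suppose that $U\tau$ is $\eps$-false and $U\tau'$ is $\delta$-false. Then
$e\varphi=(\val{e\tau}_\eps,\val{e\tau'}_\delta)$ is a solution of $\Gamma$ in
$\mathfrak A_\eps\times\mathfrak A_\delta$, and $F\varphi\ne G\varphi$. By
Lemma~\ref{FREE} the product is not absolutely free. Its operations are injective with
disjoint ranges, so it has an infinite descending chain; otherwise its indecomposable
elements would generate it freely. The two projections of this chain have the same
directions. Thus $\pi_\delta$ is one of the at most $3n$ cyclic shifts of $\pi_\eps$.
\qed

\section{Admissible rules}
A {\em shape} is a formula built by $\to$ from a single variable $\alpha$. We write
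$S(A)$ for the result of replacing $\alpha$ by $A$ in $S$. If $S(A)=S'(A)$, then $S=S'$:
when one of the shapes is $\alpha$ this follows by comparing sizes, and otherwise by
induction. A formula built by $\to$ from $\bot$ and atoms is viewed as a binary tree,
with the root at depth $0$. {\em Its shape} is obtained by writing $\alpha$ at every
leaf.

\begin{lem}\label{TERMS}
For any shapes $T_0,\ldots,T_{n-1}$ there are terms $u_0,\ldots,u_{n-1}$ with the
following properties.
\begin{enumerate}
\item If $\sigma$ is an interpretation and some $u_i\sigma$ has a value, then there is a
formula $A$ such that $u_j\sigma$ has the value $T_j(A)$ for every $j$.
\item In some model with the language $L(P,J)$, every $u_j$ has the value $T_j(\bot)$.
\end{enumerate}
\end{lem}
\proof Let $\Sigma$ be the set of subformulas of the shapes $\alpha\to T_j$. Take
distinct justification variables $f$ and $z_S,y_S$ for $S\in\Sigma$. Let $a_1,\ldots,a_m$
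list the terms
$$
y_S\cdot(z_S\cdot z_{S'}),\qquad y_S\cdot z_{S''}\qquad\mbox{for }S=(S'\to S'')\in\Sigma.
$$
Put
$$
g=(\ldots(f\cdot a_1)\ldots)\cdot a_m,\qquad b=g\cdot(g\cdot z_\alpha),\qquad
u_j=z_{\alpha\to T_j}\cdot b.
$$

1. We omit $\sigma$. All subterms of $b$ have values. Let $A$ be the value of $z_\alpha$.
The two terms to which $y_S$ is applied have the same value, namely the antecedent of the
value of $y_S$. By induction on $S$ it follows that $z_S$ has the value $S(A)$. For the
same reason $z_\alpha$ and $g\cdot z_\alpha$ have the same value. So $g$, $b$ and $u_j$
have the values $A\to A$, $A$ and $T_j(A)$.

2. Give $z_S$ the value $S(\bot)$ and $y_{S'\to S''}$ the value $S''(\bot)\to\bot$. Give
$f$ the value $\bot\to(\bot\to\ldots(\bot\to\bot)\ldots)$ with $m+1$ arrows. \qed

\begin{lem}[Preservation lemma]\label{PRES}
Let $\rho$ be an admissible schematic rule, in either language, with fewer than $n$
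propositional variables. If the premises of an instance $\rho\tau$ are valid and
$\eps$-true, then so is its conclusion.
\end{lem}
\proof Only $\eps$-truth has to be proved. We cut the cycle of $\mathfrak A_\eps$ at a
place that $\rho$ does not inspect. This will give another instance of $\rho$, whose
premises are valid and whose conclusion, in a suitable model, is true just when the
original conclusion is $\eps$-true.

Replacing $\tau$ by $\tau\kappa$, we may assume that its values contain only the
variables $p_i,q_i,x_i$. Choose $c<n$ such that
\begin{equation}\label{CUT}
p\tau\ne q_c\quad\mbox{for every propositional variable $p$ of $\rho$.}
\end{equation}
Let $\Phi$ be the set of all subformulas of the formulas of $\rho\tau$, including those
inside justification assertions. Let $d$ be the largest size of a member of $\Phi$, and
let $W$ be the set of compound terms $t$ with $v_t\in\Phi$.

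\medskip\noindent{\it Markers.}
Let $X$ be a formula built from $\bot$ by $\to$ that has a prime number of leaves, all at
depth at least $d+1$. To obtain it, split leaves of a complete binary tree one at a time.
Take a list consisting of the references $v_t$, $t\in W$, and $n+2$ copies of $\bot$.
Bracket it by $\to$ in $n+1$ different ways. Apply the operation $A\mapsto(A\to A)$ to
each result $d+1$ times, obtaining $Y_0,\ldots,Y_n$. The {\em markers} are
$$
Q_j=X\to Y_j,\qquad j=0,\ldots,n.
$$
They are tautologies of pairwise different shapes. They have the same number $\ell>d$ of
leaves, all at depth at least $d+2$. Each marker contains every $v_t$ with $t\in W$.

Put $P_c=Q_n$. For $i=c-1,c-2,\ldots,c+1$ modulo $n$, obtain $P_i$ from $L_i$ by
replacing $q_i$ with $Q_i$ and $p_{i+1}$ with $P_{i+1}$. Let $T_i$ be the shape of $P_i$.

Say that an interpretation $\sigma$ has {\em base} $A$ if every $x_i\sigma$ has the value
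$T_i(A)$. In that case
\begin{equation}\label{EMPTY}
(t\sigma)^*=\emptyset\quad\mbox{for every compound term $t$ over }x_0,\ldots,x_{n-1}.
\end{equation}
Indeed, $t$ has a subterm $x_i\cdot x_j$. If that had a value under $\sigma$, the
antecedent of $T_i$ would be $T_j$. But this antecedent is the shape of $X$ or of $Q_i$
with $i<n$, while $T_j$ is the shape of $Q_n$ or has more than $\ell$ leaves.

Call $\sigma$ {\em standard} if it has base $\bot$ and $v_t\sigma=\bot$ for all $t\in W$.

\medskip\noindent{\it Translation.}
An implication $B$ is {\em exceptional} if $\val B=p_c$. By Lemma~\ref{BASIC}, it is then
a tautology with the antecedent $q_c$. On formulas over $p_i,q_i,x_i$ define
$$
h(\bot)=\bot,\quad h(v_t)=v_t,\quad h(q_i)=Q_i,\quad h(p_i)=P_i,\quad
h(t\jj B)=t\jj h(B),
$$
$$
h(A\to B)=\left\{\begin{array}{ll}
P_c,&\mbox{if $A\to B$ is exceptional,}\\ h(A)\to h(B),&\mbox{otherwise.}
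\end{array}\right.
$$
Let $\tau'$ be the instantiation with $p\tau'=h(p\tau)$ for $p\in P$ and $x\tau'=x\tau$
for $x\in J$. If $C_1\to C_2$ is a subformula of $\rho$, then $C_1\tau\ne q_c$ by
(\ref{CUT}), so $(C_1\to C_2)\tau$ is not exceptional. By induction,
\begin{equation}\label{COMMUTE}
C\tau'=h(C\tau)\quad\mbox{for every subformula $C$ of $\rho$.}
\end{equation}

A formula is {\em marked} if it contains a propositional variable. If $B$ is unmarked,
then $h(B)=B$. If $B\in\Phi$ is marked, then a marker occurs in $h(B)$ at depth at most
$d$.

\medskip\noindent{\bf Claim 1.} {\it Let $\sigma$ be standard and $F\in\Phi$. Then $h(F)$
is true under $\sigma$ iff $F$ is $\eps$-true.}

\smallskip
Let $K\subset\mathfrak A_\eps$ consist of all $p_i,q_i$ and all proper subformulas of the
$L_i$ with $i\ne c$. For $a\in K$ put $\bar a=h(a)\sigma$. The formulas
$\bar q_0,\ldots,\bar q_{n-1},\bar p_c$ are distinct and have $\ell$ leaves each. The
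other formulas $\bar a$ have more than $\ell$ leaves and form a chain under the proper
subformula relation. So $a\mapsto\bar a$ is injective. Also
$\bar p_i=T_i(\bot)=v_{x_i}\sigma$. We show by induction on $B\in\Phi$ that
\begin{equation}\label{DECODE}
h(B)\sigma=\bar a\ \Leftrightarrow\ \val B=a\qquad(a\in K).
\end{equation}

If $B$ is a variable, a reference $v_{x_i}$ or an exceptional implication, then
$\val B\in K$ and $h(B)\sigma=\overline{\val B}$, so injectivity applies. If $B$ is
$\bot$, a reference $v_t$ with $t\in W$, or a justification assertion, then both sides
are false.

Let $B=B_1\to B_2$ be non-exceptional. Suppose first that $a$ is $p_c$ or some $q_i$.
Then the right side is false. If $B$ contains a propositional variable or some $v_{x_j}$,
then $h(B)\sigma$ properly contains some $Q_k\sigma$, which is as large as $\bar a$.
Otherwise $h(B)\sigma$ has at most $d<\ell$ occurrences of $\bot$. So the left side is
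false too. Every other $a\in K$ decomposes in $\mathfrak A_\eps$ as $a_1\to a_2$, with
$a_1,a_2\in K$ and $\bar a=\bar a_1\to\bar a_2$. The induction hypothesis for $B_1,B_2$
then gives (\ref{DECODE}).

The claim now follows by induction on $F$. For variables, references $v_{x_i}$ and
exceptional implications both sides hold, since all $Q_j$ and $P_i$ are tautologies. For
$\bot$ and for $v_t$ with $t\in W$ both fail. For justification assertions use
(\ref{EMPTY}) and (\ref{DECODE}) with $a=p_i$. For the other implications use the
induction hypothesis.

\medskip\noindent{\bf Claim 2.} {\it Let $\sigma$ have base $A$. If $t\jj h(B)$ is true
under $\sigma$ for some $t\jj B\in\Phi$ with $B$ marked, then $\sigma$ is standard.}

\smallskip
By (\ref{EMPTY}), $t$ is some $x_i$, so $h(B)\sigma=T_i(A)$. Some marker $Q$ occurs in
$h(B)$ at depth at most $d$, and all leaves of $T_i$ have depth at least $d+2$. Hence
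$Q\sigma=S_1(A)\to S_2(A)$ for a subformula $S_1\to S_2$ of $T_i$ with $S_1\ne\alpha$. In
particular $X=S_1(A)$. The number of leaves of $X$ is prime, and it is the product of the
numbers of leaves of $S_1$ and $A$. Therefore $A=\bot$.

The formula $T_i(\bot)$ is built by $\to$ from blocks with $\ell$ leaves each. Any of its
subformulas either lies within a block or has a whole block in its antecedent. The
antecedent $X$ of $Q\sigma$ has fewer than $\ell$ leaves, so $Q\sigma$ lies within a
block. But $Q$ itself has $\ell$ leaves. Thus $\sigma$ sends every leaf of $Q$ to $\bot$,
and in particular $v_t\sigma=\bot$ for all $t\in W$.

\medskip\noindent{\bf Claim 3.} {\it Suppose that $t\jj h(B)$ is false under $\sigma$ for
every $t\jj B\in\Phi$ with $B$ marked. Then $h(F)$ is true under $\sigma$ for every valid
$F\in\Phi$.}

\smallskip
Add a new true atomic proposition $r$ to the model, keeping the values of all terms. Let
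$\sigma^r$ send every propositional variable to $r$ and agree with $\sigma$ on terms and
references. It is an interpretation in the extended model. It suffices to show that, for
$F\in\Phi$, the formula $h(F)$ is true under $\sigma$ iff $F$ is true under $\sigma^r$.
For unmarked $F$ we have $h(F)\sigma=F\sigma^r$. For variables and exceptional
implications both sides hold. For $t\jj B$ with $B$ marked both fail, since $B\sigma^r$
contains $r$ and no value of a term does. The other implications are handled by
induction.

\medskip\noindent{\it End of the proof.}
Take the terms $u_i$ given by Lemma~\ref{TERMS} for the shapes $T_i$. Let $\iota$ be the
instantiation that replaces each $x_i$ by $u_i$. Let $F$ be a premise of $\rho\tau$, let
$\sigma_0$ be any interpretation, and put $\sigma=\iota\sigma_0$. If the hypothesis of
Claim~3 holds, then $h(F)$ is true under $\sigma$ because $F$ is valid. Otherwise some
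$x_i\sigma=u_i\sigma_0$ has a value, so $\sigma$ has a base by Lemma~\ref{TERMS}. By
Claim~2 it is standard. By Claim~1, $h(F)$ is true under $\sigma$ because $F$ is
$\eps$-true. Thus $h(F)\iota$ is valid.

By (\ref{COMMUTE}), we have shown that all premises of $\rho\tau'\iota$ are valid. In the
language $L(P,J)$ we have $W=\emptyset$, so $\tau'\iota$ introduces no references. In
either language, admissibility shows that $h(G)\iota$ is valid, where $G$ is the
conclusion of $\rho\tau$.

Now take the model from Lemma~\ref{TERMS}(2). Let $\sigma_0$ fix all variables and send
$v_t$ to the value of $t$, or to $\bot$ if there is none. Then $\iota\sigma_0$ has base
$\bot$, and it is standard by (\ref{EMPTY}). The formula $h(G)$ is true under it, so $G$
is $\eps$-true by Claim~1. \qed

\noindent{\it Proof of Theorem \ref{MAIN}.} 1. Suppose that a derivation uses fewer than
$2^n$ Unification axioms. By Lemma~\ref{COUNT}(1) there is an $\eps$ for which all of
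them are $\eps$-true. By Lemmas \ref{BASIC} and~\ref{PRES}, every line is valid and
$\eps$-true. So $D_n$ is not a line.

2. Suppose that it uses fewer than $2^n/(3n)$ Unification axioms. By
Lemma~\ref{COUNT}(2) there is an $\eps$ for which all their instances are $\eps$-true.
The property ``all instances are valid and $\eps$-true'' holds for the axioms used. It is
preserved by Modus ponens, by the substitution rule and, by Lemma~\ref{PRES}, by the
added rules. It fails for $D_n$. \qed

\begin{cor}\label{NFA}
In neither of the languages $L^v(P,J)$ and $L(P,J)$ is the set of valid formulas the set
of theorems of a calculus with finitely many axiom schemes and schematic rules. The same
holds for infinite calculi with a common bound on the number of propositional variables
in their schemes and rules. The substitution rule may be allowed in both cases.
\end{cor}
\proof If the theorems of a calculus are exactly the valid formulas, then its schemes and
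rules are admissible. For $n$ above the bound, its derivation of $D_n$ would be a
derivation as in Theorem~\ref{MAIN} that uses no Unification axioms. \qed

\section{Upper bounds}\label{UPPER}
In $L^v(P,J)$ the restriction to fewer than $n$ variables in Theorem~\ref{MAIN} is exact.
The formula
$$
D_n'=\neg\bigwedge_{i<n}\big(x_i\jj L_i^0(v_{x_{i+1}})\vee x_i\jj L_i^1(v_{x_{i+1}})\big)
$$
has $n$ propositional variables. It is valid, since a refuting interpretation would give
$|v_{x_i}\sigma|>|v_{x_{i+1}}\sigma|$ for all $i$. One Unification axiom, with
$\Gamma=\{x_i\jj p_i,\ x_i\jj v_{x_i}\mid i<n\}$, replaces all $v_{x_i}$ in $D_n'$ by
$p_i$. So $D_n$ follows from the scheme $D_n'$, this axiom and (A3).

We now show that no formulas are much harder than $D_n$, and that Corollary~\ref{NFA}
fails in a slightly larger language. Add a binary connective $\preceq$. Write
$A\approx B$ for $(A\preceq B)\wedge(B\preceq A)$ and $A\prec B$ for
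$(A\preceq B)\wedge\neg(B\preceq A)$. A term $t$ on either side of $\approx$ or $\prec$
stands for $t\jj\bot$. The calculus $\Jord$ is obtained from $\Jref$, with finitely many
schemes in (A0), by replacing (A2) with the following finitely many schemes. Here $\circ$
ranges over the three binary operations of $\Omega$.
\begin{description}
\item[(B1)] $A\preceq A$, \quad $(A\preceq B)\wedge(B\preceq C)\to(A\preceq C)$;
\item[(B2)] $((a\circ b)\approx(a'\circ b'))\leftrightarrow(a\approx a')\wedge(b\approx b')$,
\\ $\neg(\bot\approx(A\to B))$, \quad $\neg(\bot\approx t\jj C)$, \quad
$\neg((A\to B)\approx t\jj C)$;
\item[(B3)] $a\prec(a\circ b)$ and $b\prec(a\circ b)$, in the five cases where the two
sides have the same sort;
\item[(B4)] $(s\approx t)\to(v_s\approx v_t)$, \quad
$(A\approx B)\to(A\leftrightarrow B)$, \quad $t\jj A\to(A\approx v_t)$.
\end{description}

\begin{theo}\label{UP}
\begin{enumerate}
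\item Every valid formula of size $m$ has a derivation of size $2^{O(m)}$ in $\Jref$.
\item A formula of $L^v(P,J)$ is derivable in $\Jord$ iff it is valid. The formulas $D_n$
have derivations of polynomial size in $\Jord$.
\end{enumerate}
\end{theo}

Both parts use a variant of the model construction of \cite{Kru}, with an equivalence
relation in place of explicit substitutions. Given $F$, let $\Tm(F)$ be the set of terms
occurring in it, including subterms and subscripts. Let $\Psi$ be the closure under
subexpressions of
$$
\{F,\neg\bot\}\cup\{t\jj v_t\mid t\in\Tm(F)\}\cup
\{s\jj(v_t\to v_{s\cdot t})\mid s\cdot t\in\Tm(F)\}.
$$
It has $O(|F|)$ elements, each of size $O(|F|)$. A {\em Boolean valuation} treats
propositional variables, references and justification assertions as independent letters.

\begin{lem}\label{MODEL}
Let $\nu$ be a Boolean valuation and $\sim$ a sort-respecting equivalence relation on
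$\Psi$. Suppose that the following conditions hold for expressions from $\Psi$.
\begin{description}
\item[(E1)] Two expressions with main symbols in $\Omega$ are equivalent iff these
symbols coincide and the corresponding arguments are equivalent.
\item[(E2)] The relation ``is an argument of'' induces no cycle on the classes.
\item[(E3)] $s\sim t$ implies $v_s\sim v_t$, and $A\sim B$ implies $\nu(A)=\nu(B)$.
\item[(E4)] $\nu(t\jj A)=1$ implies $A\sim v_t$.
\item[(E5)] $\nu((s\cdot t)\jj v_{s\cdot t})=1$ implies
$\nu(s\jj(v_t\to v_{s\cdot t}))=\nu(t\jj v_t)=1$.
\item[(E6)] If $s\cdot t\in\Psi$, $\nu(s\jj v_s)=\nu(t\jj v_t)=1$, $v_s\sim(A\to B)$ and
$v_t\sim A$, then $\nu((s\cdot t)\jj v_{s\cdot t})=1$.
\end{description}
If $F$ is valid, then $\nu(F)=1$.
\end{lem}
\proof To each class consisting only of atoms assign its own atomic symbol of a model
language. By (E1) and (E2), this extends to a map $\sigma$ on $\Psi$ that commutes with
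$\Omega$ and satisfies $a\sigma=b\sigma\Leftrightarrow a\sim b$. Evaluate the atomic
propositions according to $\nu$. Give an atomic justification $x\sigma$ the value
$v_x\sigma$ if $\nu(x\jj v_x)=1$, and no value otherwise. By (E1) and (E3) this is well
defined, and it determines a model.

We show that, for $t\in\Tm(F)$, the set $(t\sigma)^*$ is $\{v_t\sigma\}$ if
$\nu(t\jj v_t)=1$ and is empty otherwise. Use induction on $|t\sigma|$. The statement
depends only on the class of $t$, so in the induction step we may assume that
$t=t_1\cdot t_2$. Let $\nu(t\jj v_t)=1$. By (E5) and (E4),
$v_{t_1}\sim(v_{t_2}\to v_t)$, and with (E1) and (E3) we get
$\nu(t_1\jj v_{t_1})=\nu(t_2\jj v_{t_2})=1$. So $t\sigma$ has the value $v_t\sigma$.
Conversely, let $t\sigma$ have a value. Then
$\nu(t_1\jj v_{t_1})=\nu(t_2\jj v_{t_2})=1$, and $v_{t_1}\sigma$ is an implication with
the antecedent $v_{t_2}\sigma$. So the class of $v_{t_1}$ contains some $A\to B$ with
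$A\sim v_{t_2}$, and (E6) applies.

Extend $\sigma$ to the remaining variables arbitrarily, adding an atomic justification to
the model if it has none. For a remaining reference $v_t$, put $v_t\sigma=v_s\sigma$ if
$t\sigma=s\sigma$ for some $s\in\Tm(F)$. Otherwise let $v_t\sigma$ be the value of
$t\sigma$, or $\bot$ if there is none. This is an interpretation.

An assertion $t\jj A\in\Psi$ is true under $\sigma$ iff $\nu(t\jj v_t)=1$ and
$A\sim v_t$. By (E1), (E3) and (E4) this means $\nu(t\jj A)=1$. Induction on $|A\sigma|$,
using (E3), now shows that every formula $A\in\Psi$ is true under $\sigma$ iff
$\nu(A)=1$. \qed

\noindent{\it Proof of Theorem \ref{UP}.} 1. Let $F$ be valid and $|F|=m$. Let $\Delta$
consist of the following formulas, where $\Gamma$ ranges over the nonempty sets of
justification assertions from $\Psi$:
\begin{itemize}
\item the axioms (A3) for $t\jj A\in\Psi$, and (A4) for $s\cdot t\in\Psi$;
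\item the Unification axioms $\bigwedge\Gamma\to(A\leftrightarrow B)$ with $A,B\in\Psi$;
\item $\bigwedge\Gamma\wedge s\jj v_s\wedge t\jj v_t\to(s\cdot t)\jj v_{s\cdot t}$,
whenever $s\cdot t\in\Psi$ and some $(A\to B)\in\Psi$ satisfies
$v_s=(A\to B)\md\Gamma$ and $v_t=A\md\Gamma$.
\end{itemize}
A formula of the last kind follows from two axioms (A2), one axiom (A1) and one axiom
(A3). So $\Delta$ has $2^{O(m)}$ members, each with a derivation of polynomial size.

Let a Boolean valuation $\nu$ satisfy $\Delta$. Let $\Gamma$ be the set of $\nu$-true
assertions in $\Psi$, and let $\sim$ be equality modulo $\Gamma$; for empty $\Gamma$ this
is identity. The set $\Gamma$ has a unifier, since otherwise $\nu(\bot)=\nu(\neg\bot)$.
This gives (E1) and (E2). Conditions (E3)--(E6) follow from comprehension and the choice
of $\Delta$. By Lemma~\ref{MODEL}, $\nu(F)=1$. Thus $F$ is a tautological consequence of
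$\Delta$. Only $O(m)$ letters are involved, so the truth-table derivation has size
$2^{O(m)}$.

2. Extend the language of a model by $\preceq$, keep the values of terms, and let
$A\preceq B$ be true iff $A=B$ or $|A|<|B|$. Every interpretation extends to the new
language, and $\approx$ means identity. All axioms of $\Jord$ are then true, so its
theorems in $L^v(P,J)$ are valid.

If $F$ is not derivable in $\Jord$, then some Boolean valuation $\nu$, with the formulas
$A\preceq B$ as further letters, satisfies all axioms and falsifies $F$. Put $a\sim b$
iff $\nu(a\approx b)=1$. Condition (E1) follows from (B2). Condition (E2) follows from
(B1) and (B3), because a cycle would stay within one sort. Conditions (E3) and (E4)
follow from (B4), and (E5) from (A4). Under the hypotheses of (E6), schemes (B1), (B2)
and (B4) give $\nu(s\jj(A\to B))=\nu(t\jj A)=1$, and then (A1) and (A3) give the
conclusion. By Lemma~\ref{MODEL}, $F$ is not valid.

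Finally, the $i$-th conjunct under the negation in $D_n$ implies $p_{i+1}\prec p_i$ by a
derivation of constant size from (B4), (B3) and (B1). Chaining these $n$ inequalities
gives $p_0\prec p_0$, which is contradictory. \qed

{\bf Comment.} Lemmas \ref{BASIC} and~\ref{COUNT} do not use sharpness. So the bound
$2^n$ also holds for the reference-free calculus (A0)--(A2) with Modus ponens, which is
sound for all injective models. It survives the addition of the factivity scheme
$t\jj F\to F$, whose instances are $\eps$-true. Our treatment of admissible rules does
use sharpness, through Lemma~\ref{TERMS}, and we make no claim about the admissible rules
of those logics.

\end{document}
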